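# The metric decides: global convergence of gradient descent ascent on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

For general nonconvex-nonconcave problems, Riemannian gradient descent ascent (RGDA) is known to reach a strict local minimax point only when started near it. We show that the choice of metric can remove this restriction. Let each player have at least three dimensions and let the payoff be generic. For every strict local minimax point and every $\epsilon>0$, the two manifolds carry Riemannian metrics under which randomly initialized RGDA converges to that point with probability at least $1-\epsilon$. Each metric depends only on its own player's variable. Other metrics make RGDA avoid all critical points with the same probability, or follow any prescribed family of paths. On compact manifolds, if the metrics may depend on both variables, we obtain almost sure convergence with a global linear rate in expectation, and we determine which sets of stable limit points can occur.

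## 1 Introduction

A min-max problem on manifolds,
$$\min_{x\in\mathcal M_x}\max_{y\in\mathcal M_y} f(x,y),$$
is posed without reference to a metric. Its critical points, local Nash saddle points and local minimax points are also independent of the metric. The metric enters with the algorithm, where it turns differentials into gradients.

Han et al. (2023) developed the local theory of this problem. They extended the local minimax points of Jin et al. (2020) to manifolds. They also showed that every strict one attracts nearby trajectories of RGDA once the minimizer is slowed down by a factor $\tau$. This slowdown is a change of metric, from $g_x\oplus g_y$ to $\tau^{-1}g_x\oplus g_y$. It gives no control far from the solution, where trajectories may cycle or settle at other points. This raises a question:

*can the players' metrics make gradient descent ascent converge globally to a chosen local minimax point, or does the payoff itself obstruct this?*

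We show that a generic payoff presents no obstruction, apart from an arbitrarily small set of initial points. The contributions are as follows.

- We introduce *well-coupled* payoffs. They are generic, and they include every payoff whose cross-derivative has rank at least three everywhere.
- For such payoffs, with both dimensions at least three, we prove that product metrics can prescribe both the path and the limit of RGDA for all but an $\epsilon$-fraction of initial points (Theorem 1). Hence any strict local minimax point can be given a basin of probability $1-\epsilon$. Non-convergence can be made equally likely (Corollary 1).
- On compact manifolds, we construct metrics depending on both variables under which RGDA converges almost surely, at a global linear rate in expectation (Theorem 2). We characterize the possible sets of limits (Corollary 2).

These are existence theorems. The metrics depend on $f$ and on the targets, and we make no claim about the cost of computing them.

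## 2 Related works

In **Euclidean space**, the stable points of gradient descent ascent were studied by Daskalakis & Panageas (2018), Jin et al. (2020) and Fiez & Ratliff (2021). Letcher (2021) and Hsieh et al. (2021) give games with scalar players on which large families of methods fail globally. Global guarantees for general payoffs use other algorithms, such as path following (Daskalakis et al., 2023) or random exploration with restarts (Hu & Simchi-Levi, 2026). Finding approximate solutions of constrained problems requires exponentially many queries in the worst case (Bernasconi et al., 2026).

On **Riemannian manifolds**, global convergence has been proved under conditions such as geodesic convexity-concavity (Jordan et al., 2022) or contraction (Wensing & Slotine, 2020). The results of Han et al. (2023) and Zhang (2025) for general payoffs are local. Mishra & Sepulchre (2016) treat the metric as a design variable in minimization. Closest to our question, Mahesh et al. (2026) select among equilibria of a game by using a metric to change their local stability. Our results concern entire basins. They apply even when the competing equilibria are stable under every admissible metric.

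Three ideas from **other areas** enter the proofs. Connectivity by improving paths has analogues in voting theory (McKelvey, 1976; Schofield, 1978) and in finite games (Johnston et al., 2023). Compressing cells to points and then steering the points is a technique from the control of neural ODEs (Ruiz-Balet & Zuazua, 2023). There the control varies with time, whereas here it is constant in time and split between the players. Finally, positive divergence as a certificate of almost sure convergence is due to Rantzer (2001).

## 3 Preliminaries and notations

Let $\mathcal M_x,\mathcal M_y$ be connected smooth manifolds without boundary, of dimensions $m,n$. Let $f$ be smooth on $\mathcal M=\mathcal M_x\times\mathcal M_y$. We write $\xi=\mathrm D_xf$ and $\zeta=\mathrm D_yf$ for the partial differentials. The *cross-derivative* is the bilinear form $B(u,v)=\mathrm D_y\mathrm D_xf[u,v]$. At a critical point, $A$ and $C$ denote the Hessian forms in $x$ and in $y$. None of these objects depends on a metric.

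We describe a metric by its inverse. A *block metric* is a pair of smooth positive definite tensors $P(x,y):T_x^*\mathcal M_x\to T_x\mathcal M_x$ and $Q(x,y):T_y^*\mathcal M_y\to T_y\mathcal M_y$. It is a *product metric* if $P=P(x)$ and $Q=Q(y)$, which is the usual setting of Riemannian min-max optimization. The RGDA field, flow and iteration are
$$G=(-P\xi,\;Q\zeta),\qquad \dot z=G(z),\qquad z_{j+1}=\mathrm{Retr}_{z_j}(\eta\,G(z_j)).$$
Here $\mathrm{Retr}$ is any smooth retraction, for example the exponential map. For a metric $g^0$ we write $P^0,Q^0,G^0$.

A critical point is *strictly stable* if all eigenvalues of $\mathrm DG$ there have negative real part. It is *stabilizable* if this holds for some metric. Only the value of the metric at the point matters for this. An *attractor* means a strictly stable point or a hyperbolic attracting periodic orbit.

A critical point is a *strict local Nash saddle point* if $A\succ0$ and $C\prec0$. Such a point is strictly stable for every block metric, because in orthonormal bases the symmetric part of $\mathrm DG$ is $\mathrm{diag}(-A,C)$. A critical point is a *strict local minimax point* if $C\prec0$ and $A-BC^{-1}B^\top\succ0$. Such a point is strictly stable for $\tau^{-1}g_x\oplus g_y$ whenever $\tau>0$ is small (Fiez & Ratliff, 2021; Han et al., 2023, Proposition 12).

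**Other notations.** Distance, volume and divergence refer to a fixed background metric. A property is *generic* if it holds on a residual, hence dense, set of payoffs in the Whitney $C^\infty$ topology.

## 4 Well-coupled payoffs and improving curves

If $f(x,y)=a(x)+b(y)$, then $a$ is nonincreasing along the RGDA flow for every metric. No metric can then lift the minimizer out of a well of $a$. Some interaction between the players is therefore necessary.

**Definition 1** (Well-coupled payoff). A point is *coupled* if $\xi\ne0$, $\zeta\neq0$, and $B(u,v)\ne0$ for some $u\in\ker\xi$ and $v\in\ker\zeta$. Let $\Omega$ be the open set of coupled points. The payoff is *well coupled* if $B$ vanishes nowhere and $\mathcal M\setminus\Omega$ has zero $(m+n-1)$-dimensional Hausdorff measure.

**Proposition 1.** *(1) If $m,n\ge2$ and $m+n\ge5$, a generic payoff is well coupled. (2) If $\operatorname{rank}B\ge3$ everywhere, then $f$ is well coupled.*

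Part (2) covers $a(x)+x^\top By+b(y)$ on Euclidean spaces, for arbitrary smooth $a,b$ and any matrix $B$ of rank at least three, however small. It also covers the robust Fréchet mean problem of Han et al. (2023) for $p\times p$ matrices with $p\ge4$. There $B(\mathbf U,\mathbf v)=2\mathbf v^\top\mathbf U\mathbf x$ has rank $p-1$.

**Definition 2** (Improving curve). A curve $(x(t),y(t))$ is *improving* if $\xi(\dot x)<0<\zeta(\dot y)$ at all times.

Every RGDA trajectory is improving wherever $\xi$ and $\zeta$ are nonzero. For well-coupled payoffs, this does not restrict where a curve can go.

**Proposition 2.** *Let $f$ be well coupled.*

*(1) If $O\subseteq\mathcal M$ is open and connected, any two points of $O\cap\Omega$, possibly equal, are joined by a smooth improving curve in $O\cap\Omega$.*

*(2) Let $\gamma:[0,1]\to\mathcal M$ be continuous, and let $z\in\Omega$ satisfy $\mathrm{dist}(z,\gamma(0))<\delta$. Then there is a smooth improving curve $c:[0,1]\to\Omega$ with $c(0)=z$ and $\mathrm{dist}(c(t),\gamma(t))<2\delta$ for all $t$. It can be chosen to follow a given RGDA field for a short initial time.*

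## 5 Global behavior of RGDA under product metrics

The following is our main result.

**Theorem 1** (Prescribed paths and limits). *Let $m,n\ge3$, let $f$ be well coupled, let $\mu$ be an absolutely continuous probability measure on $\mathcal M$, and let $\epsilon>0$. Let $\Gamma_1,\dots,\Gamma_l$ be attractors of RGDA for a product metric $g^0$. Assign to each $z\in\mathcal M$, in a Borel manner, a continuous path $\gamma_z:[0,1]\to\mathcal M$ starting at $z$ and a label $\iota(z)\in\{1,\dots,l\}$.*

*Then there are a product metric $g$ and a compact set $K^*$ with $\mu(K^*)\ge1-\epsilon$ such that the RGDA trajectory $z(t)$ of $g$ from any $z\in K^*$ has the following properties.*

*(1) $\mathrm{dist}(z(t),\gamma_z(t))<\epsilon$ for $t\in[0,1]$.*

*(2) If $\Gamma_{\iota(z)}$ is a point, then $z(t)$ converges to it exponentially. If it is a periodic orbit, then $z(t)$ eventually stays in a compact neighborhood of it that contains no critical point.*

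*For any retraction and all sufficiently small $\eta$, the iterates from $K^*$ have the same properties, with $t=j\eta$. The two factors of $g$ agree with those of $g^0$ outside compact sets.*

Strict local minimax points supply attractors of the first kind. Attractors of the second kind are always available.

**Proposition 3.** *If $m,n\ge3$ and $f$ is well coupled, then RGDA has a hyperbolic attracting periodic orbit for some product metric.*

Applying Theorem 1 with a single attractor answers the question of Section 1.

**Corollary 1.** *Let $m,n\ge3$, let $f$ be well coupled, and draw $z_0$ from any absolutely continuous distribution. Fix $\epsilon>0$.*

*(1) For every strict local minimax point $z^*$, there are Riemannian metrics on $\mathcal M_x$ and $\mathcal M_y$ under which RGDA, with any sufficiently small stepsize, converges linearly to $z^*$ with probability at least $1-\epsilon$. The same holds for every stabilizable point.*

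*(2) There are also Riemannian metrics on $\mathcal M_x$ and $\mathcal M_y$ under which, for any sufficiently small stepsize and with probability at least $1-\epsilon$, the iterates stay bounded and have no critical accumulation point.*

**Remark 1** (Idea of the proof). The minimizer's route must depend on where the maximizer started, but $P(x)$ does not see $y$. The construction lets each player learn the other's position.

First, thin spindle-shaped regions of high mobility carry each player to one of finitely many points. At such a point, the direction of a player's gradient identifies the opponent's point. After a short further motion, each player's own position therefore encodes the joint state. From then on, each joint state follows its own improving curve. In dimension at least three these curves have disjoint projections, so a single product metric realizes all of them.

**Remark 2** (Limits of the statement). One cannot take $\epsilon=0$ in Corollary 1(1) in general, because any other strict local Nash saddle point keeps an open basin.

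The corollary also fails on an open set of payoffs when $m=1$. Let $\mathcal M_x$ be the circle and let $\mathcal M_y$ be compact. Let $f$ be $C^2$-close to $-\cos 2x+b(y)$, where $b$ has a nondegenerate maximum. The band $|x-\pi|\le\pi/4$ is forward invariant for every block metric. It therefore misses the basin of the strict local Nash saddle point near $x=0$.

## 6 Almost sure convergence under block metrics

When each player's metric may depend on both variables, non-convergence can be confined to a null set.

**Theorem 2** (Global linear convergence). *Let $\mathcal M$ be compact and $f$ well coupled. Let $\mathcal E$ be a nonempty finite set of stabilizable points that contains every critical point with $A\succeq0$ and $C\preceq0$. Then there is a block metric whose strictly stable points are exactly those of $\mathcal E$, and whose RGDA flow converges to a point of $\mathcal E$ from almost every initial point.*

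*Moreover, for any retraction there are $\eta_0,\kappa,L>0$ with the following property. If $0<\eta\le\eta_0$ and $z_0$ is uniformly distributed, the iterates converge almost surely to a point of $\mathcal E$, and*
$$\mathbb E\,\mathrm{dist}(z_j,\mathcal E)\le L\,e^{-\kappa\eta j}\qquad\text{for all }j\ge0 .$$

**Corollary 2.** *Let $\mathcal M$ be compact, with $m,n\ge2$ and $m+n\ge5$. For a generic payoff and any set $\mathcal E$ of critical points, the following are equivalent.*

*(1) For some block metric, $\mathcal E$ is the set of strictly stable points and almost every trajectory converges to a point of $\mathcal E$.*

*(2) The set $\mathcal E$ is nonempty, consists of stabilizable points, and contains all strict local Nash saddle points.*

**Remark 3.** Suppose such a payoff has a strict local minimax point. Then some block metric makes RGDA converge to strict local minimax points almost surely. If the payoff has no local Nash saddle point, any one strict local minimax point can be made the almost sure limit.

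## 7 Concluding remarks

For a generic payoff with both dimensions at least three, every point that some product metric makes locally attracting can be made to attract nearly all initial points. Non-convergence can be made just as likely. Any account of the global behavior of RGDA on these problems must therefore involve the metric.

Three questions remain open. We do not know whether Theorem 1 holds when a player is two-dimensional, or whether Theorem 2 holds with product metrics. We also have no bound on the conditioning of the metrics, and hence none on the admissible stepsize.

## A Organization of Appendix

Appendix B collects standard facts and two lemmas. Appendices C, D and E prove the results of Sections 4, 5 and 6.

## B Useful results

Besides the theorems of Lusin and Vitali, we use the following facts.

- **Transversality** (Hirsch, 1976). For generic $f$, the points whose 2-jet lies in a given submanifold of codimension $q$ form a submanifold of codimension $q$. This set is empty if $q>m+n$.
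- **General position** (Hirsch, 1976). In dimension at least three, a $C^1$-small perturbation makes finitely many immersed compact curves embedded, mutually disjoint, and disjoint from finitely many given curves. Closed portions near which this already holds can be kept fixed.
- **Chow–Rashevskii theorem** (Montgomery, 2002). Suppose a distribution and its brackets span the tangent bundle of a connected manifold. Then any two points are joined by a concatenation of integral curves of its local sections.
- **Small sets do not separate.** A closed subset of $\mathcal M$ with zero $(m+n-1)$-dimensional Hausdorff measure disconnects no connected open set.

The improving velocities form an open subset of $T\mathcal M$ whose fibers are convex cones. Hence improving curves remain improving under increasing reparametrization and under $C^1$-small perturbation. Their corners can be rounded by mollifying in a chart.

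**Lemma 1** (Prescribing a velocity). *Let $P\succ0$ and $\xi(u)<0$. The Davidon–Fletcher–Powell update*
$$P[\xi,u]=P-\frac{P\xi\otimes P\xi}{\xi(P\xi)}-\frac{u\otimes u}{\xi(u)}$$
*is positive definite, is smooth in its arguments, and satisfies $-P[\xi,u]\,\xi=u$. It equals $P$ when $u=-P\xi$.*

*Proof.* By Cauchy–Schwarz, the first two terms give a positive semidefinite form with kernel $\mathbb R\xi$. The last term, taken with its sign, is positive semidefinite and positive on $\xi$. The identities follow by substitution. $\square$

For the maximizer we apply the lemma with $-\zeta$ in place of $\xi$.

**Lemma 2** (Traps). *An attractor $\Gamma$ of $G^0$ has arbitrarily small compact neighborhoods $N$, each with a tolerance $\theta>0$, such that the following holds. If $\|P-P^0\|\le\theta$ and $\|Q-Q^0\|\le\theta$ on $N$, then $N$ is forward invariant for the flow of $G$ and for the iteration with small $\eta$. If $\Gamma$ is a point, both converge to it exponentially from $N$. If $\Gamma$ is a periodic orbit, $N$ contains no critical point.*

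*Proof.* Let $\Gamma$ be a point, placed at the origin of a chart. There is a positive definite quadratic form $V$ with $\mathrm DV[G^0]\le-3\kappa V$ on small ellipsoids $N=\{V\le\rho\}$, for some $\kappa>0$. Since $|G-G^0|=O(\theta|z|)$, we get $\mathrm DV[G]\le-2\kappa V$ for small $\theta$. One iteration changes $V$ by $\eta\,\mathrm DV[G]+O(\eta^2V)$, which is at most $-\kappa\eta V$ for small $\eta$.

For a periodic orbit, take a smooth Lyapunov function $V$ that vanishes exactly on $\Gamma$ and has $\mathrm DV[G^0]<0$ at nearby points off $\Gamma$ (Wilson, 1969). A small sublevel set $N$ contains no critical point. For small $\theta$ we have $\mathrm DV[G]<0$ on a collar of $\partial N$, which gives both invariance statements. $\square$

## C Proofs of Section 4

*Proof of Proposition 1.* (1) The conditions $\xi=0$ and $\zeta=0$ define submanifolds of the 2-jet bundle of codimensions $m$ and $n$. Away from them, the vanishing of $B$ on $\ker\xi\times\ker\zeta$ defines a submanifold of codimension $(m-1)(n-1)$. All three codimensions are at least two. The condition $B=0$ has codimension $mn>m+n$. Transversality gives the claim.

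(2) Restricting a bilinear form to a hyperplane in each argument lowers its rank by at most two. Hence $\mathcal M\setminus\Omega=\{\xi=0\}\cup\{\zeta=0\}$. In a chart, the maps $\xi$ and $\zeta$ have rank at least three. Their zero sets therefore lie locally in submanifolds of codimension three. $\square$

*Proof of Proposition 2.* (1) The set $O'=O\cap\Omega$ is connected. Fix $z\in O'$ and an RGDA field $G^0$. Let $R$ be the set of points reached from $z$ by piecewise smooth improving curves in $O'$, and let $\bar R$ be its closure in $O'$.

Let $W=(W_x,W_y)$ be a local vector field with $\xi(W_x)\le0\le\zeta(W_y)$. The trajectories of $W+\delta G^0$ in $O'$ are improving for every $\delta>0$. By continuous dependence, $\bar R$ is forward invariant under $W$. In particular, $\bar R$ is invariant in both time directions under sections of
$$\mathcal D=\ker\xi\oplus\ker\zeta .$$

The distribution $\mathcal D$ is a hyperplane field in $\ker \mathrm Df$. Take local sections $U=(u,0)$ and $V=(0,v)$ with $B(u,v)\ne0$. Regarding $\xi$ as a one-form on $\mathcal M$, we have
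$$\xi([U,V])=-d\xi(U,V)=B(u,v)\ne0 .$$
Thus $\mathcal D$ and its brackets span the tangent spaces of the level sets of $f$ in $O'$.

Around a point of $\bar R$, choose a coordinate cube in $O'$ with $f$ as one coordinate. By the Chow–Rashevskii theorem, $\bar R$ meets this cube in a union of level slices. The fields $(-P^0\xi,0)$ and $(0,Q^0\zeta)$ lead from the point to all slightly lower and all slightly higher levels. Hence $\bar R$ is open, so $\bar R=O'$.

Given $z'\in O'$, work in a chart around it. For small $\delta$, the straight segments to $z'$ from all points near $z'-\delta G^0(z')$ are improving. One of these points lies in $R$, so $z'\in R$. Rounding corners proves (1).

(2) Choose $0=t_0<\dots<t_q=1$ so that $\gamma([t_i,t_{i+1}])$ lies in the open ball $O_i$ of radius $\delta$ about $\gamma(t_i)$. Put $p_0=z$, and pick $p_i\in O_{i-1}\cap O_i\cap\Omega$ for $1\le i\le q$. By (1), join $p_i$ to $p_{i+1}$ inside $O_i\cap\Omega$ during $[t_i,t_{i+1}]$. The first piece may begin along the given field. Round the corners. $\square$

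## D Proofs of Section 5

*Proof of Theorem 1.* It suffices to prove the theorem with $5\epsilon$ in place of $\epsilon$. Every construction on $\mathcal M_x$ is also carried out on $\mathcal M_y$, where it is marked by a prime or by the subscript $y$.

**Step 1: spindles.** Embed $\mathcal M_x$ in a Euclidean space and let $s$ be the restriction of a linear function. The vector $P^0\xi$ is nonzero almost everywhere. By Fubini's theorem, we can therefore choose $s$ so that $\mathrm Ds[G^0]\ne0$ almost everywhere on $\mathcal M$.

Near any point where $\mathrm Ds\neq0$, there is a flow-box chart $(s,r)\in\mathbb R\times\mathbb R^{m-1}$ with $\partial_s=\mathrm{grad}\,s/\|\mathrm{grad}\,s\|^2$, computed in $g^0$. In such charts,
$$\operatorname{sign}\mathrm Ds[G^0]=-\operatorname{sign}\partial_sf,\qquad \operatorname{sign}\mathrm Ds'[G^0]=\operatorname{sign}\partial_{s'}f. \tag{1}$$
Let $\Gamma_x$ be the projection of $\bigcup_i\Gamma_i$ to $\mathcal M_x$. It is a compact null set. Cover almost all of $\mathcal M_x\setminus\Gamma_x$ by countably many disjoint open domains of such charts, each avoiding $\Gamma_x$.

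By Lusin's theorem there is a compact set $K$ with $\mu(K)>1-\epsilon$, covered by products of these charts, on which $\partial_sf$ and $\partial_{s'}f$ are nonzero and $z\mapsto(\gamma_z,\iota(z))$ is continuous. Fix $\alpha>0$ so small that on $K$
$$|\partial_sf|>2\alpha|\partial_rf|,\qquad|\partial_{s'}f|>2\alpha|\partial_{r'}f|. \tag{2}$$

A *spindle* is a subset of a chart of the form
$$\Sigma=\big\{\big(s_0+\rho\sigma,\;r_0+\alpha\rho(1-\sigma^2)\omega\big):\ \sigma\in[-1,1],\ \omega\in\mathbb R^{m-1},\ |\omega|\le1\big\}.$$
Its *tips* are the two points with $\sigma=\pm1$. Its *meridians* are the curves on which $\omega$ is constant. On its interior, the field
$$w=\partial_s-2\alpha\sigma\,\omega\cdot\partial_r$$
is tangent to the meridians and satisfies $\mathrm Ds[w]=1$. Wherever (2) holds, $\xi(w)$ has the sign of $\partial_sf$.

All spindles have the same shape, and the marginals of $\mu$ are absolutely continuous. Vitali's theorem thus gives finitely many disjoint spindles in each factor, of arbitrarily small diameter, whose products cover a part of $K$ of measure greater than $1-2\epsilon$. Call the products $\Sigma\times\Sigma'$ that meet $K$ *cells*, and index them by $k$. Choose a point of $K$ in cell $k$, and denote its path and label by $\gamma_k$ and $\iota_k$. For small enough diameters:

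- (2) holds on every cell;
- every point of cell $k$ is within $\epsilon$ of $\gamma_k(0)$;
- every $z\in K$ in or near cell $k$ has $\iota(z)=\iota_k$ and $\sup_t\mathrm{dist}(\gamma_z(t),\gamma_k(t))<\epsilon$.

By (1) and (2), the vectors $-\xi(w)w$ and $-P^0\xi$ move $s$ in one common direction throughout a cell. Likewise $\zeta(w')w'$ and $Q^0\zeta$ move $s'$ in one common direction. The pair of tips lying in these directions is the *exit* $e_k$ of cell $k$.

**Step 2: separating the exits.** We translate the spindles slightly in their charts, keeping the list of cells and all the properties above, so that:

- every exit is coupled;
- if two exits share their $x$-component, their covectors $\xi$ are linearly independent;
- if two exits share their $y$-component, their covectors $\zeta$ are linearly independent.

It suffices to check that each of these finitely many conditions is open and dense in the translations. This is clear for the first.

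Two exits with the same $x$-component involve one spindle in $\mathcal M_x$ and two different spindles in $\mathcal M_y$. Their tips $x,y,\tilde y$ therefore move independently. We may assume that $(x,y)$ and $(x,\tilde y)$ are coupled. Take $u,v$ at $(x,y)$ as in Definition 1. If the two covectors are parallel, both annihilate $u$. Moving $y$ slightly along $v$ makes $\xi(x,y)(u)\ne0$, so they become independent. The third condition is symmetric.

**Step 3: one curve for each exit.** By Proposition 2, there is a smooth improving curve $c_k=(x_k,y_k)$ on $[0,2]$ that starts at $e_k$ and initially follows $G^0$. It stays within $2\epsilon$ of $\gamma_k$ on $[0,1]$ and ends in the $G^0$-basin of $\Gamma_{\iota_k}$. By general position, we may assume that $x_k$ avoids $\Gamma_x$ and $y_k$ avoids $\Gamma_y$.

The points whose $G^0$-orbit meets $\mathcal M\setminus\Omega$ form a null set. Indeed, they lie in a locally Lipschitz image of a subset of $\mathbb R\times(\mathcal M\setminus\Omega)$, which has zero $(m+n)$-dimensional measure. Perturb $c_k$ near its end so that the forward orbit of $c_k(2)$ stays in $\Omega$.

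Choose a relatively compact open set $U_x\supset\Gamma_x$ whose closure misses the spindles and all arcs $x_k([0,2])$. Choose traps $N_i\subset U_x\times U_y$ for the $\Gamma_i$, with a common tolerance $\theta$. Continue every $c_k$ along $G^0$ until a common time $T>2$ at which $c_k(T)\in\operatorname{int}N_{\iota_k}$. Round the corner at time $2$ on an interval so short that the projections still avoid $\overline U_x$ and $\overline U_y$ there.

Choose $t_0>0$ so small that on $[0,2t_0]$:

- each $c_k$ follows $G^0$, stays in the product of its two charts, and satisfies (2);
- its projections meet no spindles other than those of cell $k$;
- the arcs $x_k$ are embedded and meet one another only at common initial points, and likewise the arcs $y_k$.

The last property holds for small $t_0$ because, by Step 2, arcs with a common initial point have independent initial velocities.

Projections of improving curves are immersed. Since $m,n\ge3$, a $C^1$-small perturbation supported in $t\ge t_0$ achieves
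$$x_k(t)=x_{\tilde k}(\tilde t)\quad\Longrightarrow\quad(k,t)=(\tilde k,\tilde t)\ \text{ or }\ t=\tilde t=0, \tag{3}$$
and the same for the $y_k$. We take it small enough to preserve all the open conditions above.

**Step 4: a product metric that realizes the curves.** At the point $x_k(t)$, prescribe the tensor $P^0[\xi(c_k(t)),\dot x_k(t)]$ of Lemma 1. It equals $P^0$ for $t\le t_0$, so by (3) the prescription is consistent. Whenever $x_k(t)\in\overline U_x$, the curve is a small perturbation of a $G^0$-trajectory. We may therefore assume that the tensor is within $\theta/2$ of $P^0$ at those points.

The difference from $P^0$ is smooth along embedded arcs and vanishes near the only points where the arcs meet. It thus extends to a smooth symmetric tensor on $\mathcal M_x$. Multiply this extension by a cutoff that equals one on the arcs and is supported close to them, and add $P^0$. The result $P^1(x)$ is positive definite, equals $P^0$ outside a compact set, and is within $\theta$ of $P^0$ on $U_x$.

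Define $Q^1(y)$ in the same way. Every $c_k$ is a trajectory of the resulting field $G^1$.

**Step 5: switching on the spindles.** The compact set $L_x=\bigcup_kx_k([t_0,T])$ contains no $x$-component of an exit, by (3). Call an interior point $(x,y)$ of cell $k$ *clear* if the closed meridian arc from $x$ to $x_k(0)$ misses $L_x$, and the corresponding arc from $y$ misses $L_y$.

The labels $\omega$ of the points of $L_x$ in the interior of a spindle form a smooth image of a one-dimensional set. This set is null in $\mathbb R^{m-1}$ because $m\ge3$. Hence almost every point of every cell is clear. Choose a compact set $K^*\subset K$ of clear points with $\mu(K^*)>1-2\epsilon$.

The meridian arcs in $\mathcal M_x$ belonging to the points of $K^*$ have a compact union disjoint from $L_x$. Fix an open set $V_x\supset L_x$ whose closure misses this union. Call a smooth function $\chi\ge0$ on $\mathcal M_x$ *admissible* if it has compact support in the interiors of the spindles and vanishes on $V_x$. For admissible $\chi,\chi'$ and $\lambda\ge0$, define the product metric
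$$P=P^1+\lambda\chi\,w\otimes w,\qquad Q=Q^1+\lambda\chi'\,w'\otimes w'. \tag{4}$$
Its RGDA field is
$$G=G^1+\lambda F,\qquad F=\big(-\chi\,\xi(w)\,w,\ \chi'\,\zeta(w')\,w'\big).$$
The added terms vanish on $U_x$ and $U_y$, so Lemma 2 applies to $G$ and each $N_i$.

Let $E_k(\delta)$ be the set of interior points of cell $k$ whose coordinates $s$ and $s'$ both differ from those of $e_k$ by less than $\delta$. Such points are within $O(\delta)$ of $e_k$.

*Claim.* For small $\delta$, every $G$-trajectory starting in $E_k(\delta)$ stays within $O(\delta)$ of $c_k$ on $[0,T]$. The estimate is uniform in $\lambda$ and in the admissible $\chi,\chi'$.

To prove this, suppose that the exit lies in the direction of increasing $s$ and $s'$. The other cases are identical. Along $c_k([0,t_0])$ we have $G^1=G^0$. Hence this arc has a relatively compact neighborhood $O_k$ in the product chart on which (2) holds, $\partial_sf<0<\partial_{s'}f$, and both $\mathrm Ds[G^1]$ and $\mathrm Ds'[G^1]$ are positive. We also require that the projections of $O_k$ meet no spindles other than those of cell $k$.

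While the trajectory is in $O_k$,
$$\dot s=\mathrm Ds[G^1]+\lambda\chi\,|\xi(w)|,$$
and both terms are nonnegative. The second term vanishes once $s$ passes the tip, which is initially less than $\delta$ away. Therefore
$$\int\lambda\chi\,|\xi(w)|\,dt\le\delta .$$
The same holds for the maximizer. Since $|w|,|w'|\le1+2\alpha$ in the charts, we obtain $\int\lambda|F|\,dt=O(\delta)$.

Grönwall's inequality for the fixed field $G^1$ now keeps the trajectory within $O(\delta)$ of $c_k$ on $[0,t_0]$. In particular, it does not leave $O_k$ during that time. On $[t_0,T]$, the curve $c_k$ lies in the open set $V_x\times V_y$, where $F=0$. Lipschitz dependence on initial data for $G^1$ completes the proof of the claim.

**Step 6: choosing the parameters.** Fix $\delta$ so small that the error in the claim is below $\epsilon/2$ and the trajectories end in $\operatorname{int}N_{\iota_k}$. Next choose admissible $\chi,\chi'$ that are positive on the meridian arcs of $K^*$, up to coordinate distance $\delta/2$ in $s$ or $s'$ from their exit tips. This is possible because the truncated arcs form compact subsets of the spindle interiors, disjoint from $\overline V_x$ and $\overline V_y$.

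Consider the flow of $F$ from a point of $K^*$ in cell $k$. Each player moves monotonically along its meridian toward the exit and stays in the interior of its spindle. Its speed is bounded below until it comes within $\delta/2$ of the tip in the coordinate $s$ or $s'$. Hence there is a common time $T_0$ at which all these trajectories lie in the open sets $E_k(\delta)$.

The flow of $G$ for time $T_0/\lambda$ equals the flow of $F+G^1/\lambda$ for time $T_0$. By compactness of $K^*$, for large $\lambda$ every $G$-trajectory from $K^*$ stays in its cell until time $T_0/\lambda$, and then lies in $E_k(\delta)$. By the claim, it next follows $c_k(t-T_0/\lambda)$ within $\epsilon/2$. At time $T+T_0/\lambda$ it lies in $\operatorname{int}N_{\iota_k}$, and Lemma 2 gives assertion (2).

On $[0,1]$, the curve $c_k$ is within $2\epsilon$ of $\gamma_k$, which is within $\epsilon$ of $\gamma_z$. The cell is within $\epsilon$ of $\gamma_k(0)$. For large $\lambda$ the delay $T_0/\lambda$ contributes less than $\epsilon/2$, so $\mathrm{dist}(z(t),\gamma_z(t))<4\epsilon$ on $[0,1]$. This gives assertion (1).

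Finally, as $\eta\to0$, the iterates approximate the flow uniformly on $K^*$ over bounded time intervals. For small $\eta$ they therefore satisfy (1) with $5\epsilon$ and enter the traps, where Lemma 2 applies. $\square$

*Proof of Proposition 3.* For an improving velocity $(u,v)$, define
$$\Lambda(u,v)=B(u,v)\Big(\frac1{\xi(u)}+\frac1{\zeta(v)}\Big).$$
We first find a closed improving curve $c$ with $\oint\Lambda(\dot c)\,dt>0$.

Proposition 2(1) and rounding give a smooth closed improving curve $c$ in $\Omega$. On a short compact time interval $J$, work in a product chart and choose smooth $u(t)\in\ker\xi$ and $v(t)\in\ker\zeta$ with $B(u,v)>0$. Fix any product metric $g^0$, and put
$$a_\delta=\big(u-\sqrt\delta\,P^0\xi,\ v+\delta\,Q^0\zeta\big).$$
These velocities are improving and bounded, and $\Lambda(a_\delta)\to+\infty$ uniformly on $J$ as $\delta\to0$. For a small fixed $\beta>0$, the velocities $b_\delta=(\dot c-\beta a_\delta)/(1-\beta)$ stay in a compact set of improving velocities. So we can fix $\delta$ with
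$$\int_{t\notin J}\Lambda(\dot c)\,dt+\int_J\big(\beta\Lambda(a_\delta)+(1-\beta)\Lambda(b_\delta)\big)\,dt>0. \tag{5}$$

On $J$, replace $\dot c$ by a velocity that alternates rapidly between $a_\delta$ and $b_\delta$, with time fractions $\beta$ and $1-\beta$. As the frequency grows, the new curve converges uniformly to $c$. Remove its endpoint error by adding a constant velocity, which tends to zero. For high frequency the resulting closed curve is improving, and its integral of $\Lambda$ is close to (5). After rounding corners and applying general position, we obtain a smooth closed improving curve $c=(c_x,c_y)$ with embedded projections and $\oint\Lambda(\dot c)\,dt>0$.

Using tubular neighborhoods, choose compactly supported fields $w$ on $\mathcal M_x$ and $w'$ on $\mathcal M_y$ that have $c_x$ and $c_y$ as hyperbolic attracting periodic solutions. Let $\phi(s,s')=f(c_x(s),c_y(s'))$. Choose positive smooth functions $h,h'$ with
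$$h(c_x(s))=-1/\phi_s(s,s),\qquad h'(c_y(s))=1/\phi_{s'}(s,s).$$
The semidefinite tensors $h\,w\otimes w$ and $h'\,w'\otimes w'$ give a field of the form $(q\,w,\ q'w')$. It preserves the torus $c_x\times c_y$, on which it reads
$$\dot s=q=\frac{\phi_s(s,s')}{\phi_s(s,s)},\qquad \dot s'=q'=\frac{\phi_{s'}(s,s')}{\phi_{s'}(s',s')}.$$
On the diagonal $q=q'=1$, so $c$ is a periodic solution. There the divergence on the torus equals
$$\partial_sq+\partial_{s'}q'=-\partial_{s'}q-\partial_sq'=-\Lambda(\dot c).$$
The nontrivial Floquet multiplier within the torus is thus $\exp(-\oint\Lambda(\dot c)\,dt)<1$.

Variations of $q$ and $q'$ contribute only vectors tangent to the torus. The multipliers normal to the torus are therefore those of $w$ and $w'$, which lie inside the unit circle. So $c$ is hyperbolic and attracting. Such an orbit persists when a small positive multiple of $(P^0,Q^0)$ is added to the two tensors, and the sum is a product metric. $\square$

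## E Proofs of Section 6

*Proof of Theorem 2.* Let $\mathcal G$ be the set of RGDA fields of block metrics. The field is linear in $(P,Q)$. Hence $\mathcal G$ is closed under gluing by partitions of unity, and under adding $\rho G'$ for smooth $\rho\ge0$ and $G'\in\mathcal G$. We construct a field in $\mathcal G$ that expands volume everywhere outside a trap around $\mathcal E$.

**Step 1: critical points.** At a critical point, $\operatorname{div}G=-\operatorname{tr}(PA)+\operatorname{tr}(QC)$. Outside $\mathcal E$, either $A$ has a negative direction or $C$ has a positive one. A suitable metric therefore makes this divergence positive. The points of $\mathcal E$ are nondegenerate, hence isolated among critical points.

All fields in $\mathcal G$ vanish at critical points, so there $\operatorname{div}\sum_i\rho_iG_i=\sum_i\rho_i\operatorname{div}G_i$. Gluing thus gives $G^0\in\mathcal G$ for which the points of $\mathcal E$ are strictly stable and $\operatorname{div}G^0>0$ at all other critical points.

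Let $N\subset\operatorname{int}N'$ be two unions of small Lyapunov ellipsoids around the points of $\mathcal E$, as in the proof of Lemma 2.

**Step 2: propagating positive divergence.** Call $W$ a *correction* if $\operatorname{div}W\ge0$ outside $\operatorname{int}N$ and $W$ is a finite sum of fields $\rho G'$, where $\rho\ge0$, $G'\in\mathcal G$ and $G'=G^0$ on $N$. Define the open set
$$S=\operatorname{int}N\ \cup\ \{z:\operatorname{div}W(z)>0\text{ for some correction }W\}.$$

*Claim.* Let $G'\in\mathcal G$ equal $G^0$ on $N$. If the forward $G'$-trajectory of $z$ reaches a point $z'\in S$, then $z\in S$.

We may assume that $z\neq z'$ and that $z'$ is first reached at time $T>0$. The orbit segment is then embedded. It has flow-box coordinates $(t,r)$ in which $z=(0,0)$, $G'=\partial_t$, and the volume is $J(t,r)\,dt\,dr$.

Take bump functions $a(t)\ge0$ and $b(r)\ge0$ with $b(0)>0$, $\dot a(0)>0$, and $\dot a\ge0$ for $t\le T$. For $\rho=ab/J$ we have
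$$\operatorname{div}(\rho G')=\dot a(t)\,b(r)/J(t,r).$$
This is positive at $z$. By narrowing the supports, we confine its negative part to an arbitrarily small neighborhood of $z'$. If $z'\in\operatorname{int}N$, then $\rho G'$ is a correction. Otherwise, add a large multiple of a correction with positive divergence at $z'$. This proves the claim.

**Step 3: $S$ contains every noncritical point.** The claim with $G'=G^0$ gives $N'\subset S$. Any field in $\mathcal G$ can be changed inside $N'$ so that it equals $G^0$ on $N$. The claim therefore shows that $Z=\mathcal M\setminus S$ is forward invariant under every field in $\mathcal G$.

By Lemma 1, each sufficiently short arc of a smooth improving curve is a trajectory of a field in $\mathcal G$. Hence no improving curve leaves $Z$. There are three kinds of noncritical points to exclude.

- A coupled point is joined to $\operatorname{int}N$ by an improving curve, by Proposition 2. So it is not in $Z$.
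- From a point with $\xi\neq0$ and $\zeta\ne0$, short improving segments reach an open set, and hence a coupled point. So it is not in $Z$.
- Suppose that $\xi\ne0$ and $\zeta=0$ at $z$. Since $B\ne0$, there is $u$ with $\xi(u)<0$ and $B(u,\cdot)\ne0$. Choose $G'\in\mathcal G$ with $G'(z)=(u,0)$. Along its trajectory, $\dot\zeta=B(u,\cdot)\neq0$ at time zero. The trajectory immediately reaches points of the previous kind, so $z\notin Z$. The case $\xi=0$, $\zeta\neq0$ is symmetric.

**Step 4: the metric.** The compact set $\{\operatorname{div}G^0\le0\}\setminus\operatorname{int}N$ contains no critical point. By Step 3 and compactness, some correction $W$ has positive divergence on all of it. For large $\lambda$, the field $G=G^0+\lambda W\in\mathcal G$ therefore satisfies
$$\operatorname{div}G\ge2\kappa_1>0\quad\text{on }\mathcal M\setminus\operatorname{int}N .$$
On $N$ we have $G=hG^0$ with $h\ge1$, so the Lyapunov inequality in the proof of Lemma 2 still holds. Thus $N$ is forward invariant, and trajectories in $N$ converge exponentially to points of $\mathcal E$, which remain strictly stable. All other critical points have positive divergence, so they are not strictly stable.

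**Step 5: the rate.** Normalize the volume of $\mathcal M$ to one. For small $\eta$, the map $\Psi(z)=\mathrm{Retr}_z(\eta G(z))$ is a diffeomorphism with $\Psi(N)\subseteq N$. Outside $N$, its Jacobian is
$$1+\eta\operatorname{div}G+O(\eta^2)\ge e^{\kappa_1\eta}.$$
Let $Y_j=\{z:\Psi^j(z)\notin N\}$. All earlier iterates of a point of $Y_j$ also lie outside $N$, so
$$1\ge\operatorname{vol}(\Psi^jY_j)\ge e^{\kappa_1\eta j}\operatorname{vol}(Y_j).$$
Hence almost every sequence enters $N$ and converges to a point of $\mathcal E$.

After $i$ steps inside $N$, the distance to $\mathcal E$ is at most $L_2e^{-\kappa_2\eta i}$, with positive constants independent of $\eta$. Splitting at step $\lfloor j/2\rfloor$ gives
$$\mathbb E\,\mathrm{dist}(z_j,\mathcal E)\le\operatorname{diam}(\mathcal M)\,e^{-\kappa_1\eta\lfloor j/2\rfloor}+L_2\,e^{-\kappa_2\eta j/2},$$
which is the stated bound. For the flow, Liouville's formula gives the same volume estimate. $\square$

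*Proof of Corollary 2.* Consider the 2-jets with $\mathrm Df=0$ for which $A$, $C$ or the full Hessian is singular. They form a finite union of submanifolds of codimension greater than $m+n$. By transversality and Proposition 1, a generic payoff is therefore well coupled, has finitely many critical points, and has $A$ and $C$ invertible at each of them.

For such a payoff, the critical points with $A\succeq0$ and $C\preceq0$ are exactly the strict local Nash saddle points. So Theorem 2 shows that (2) implies (1). Conversely, (1) forces $\mathcal E$ to be nonempty and its points to be stabilizable. It contains every strict local Nash saddle point, because these are strictly stable for every block metric. $\square$
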